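# THE OPTIMAL COVERAGE ERROR OF CONFIDENCE BOUNDS FOR RANDOMLY TRIMMED MEANS

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper determines how accurate a one-sided root-$n$ confidence bound for a trimmed mean can be when the density is bounded below and has Hölder smoothness $s$ on an interval containing the trimming levels in its interior. The worst-case coverage error of every such bound, including every bootstrap bound, is at least of order $n^{-s/2}(\log n)^{-(s+1)/2}$ for Hampel's rule (MAD multiplier above 1, $s>0$) and $n^{-(s+1)/2}(\log n)^{-(s+2)/2}$ for classical trimming ($s\ge0$). For known $s$, a randomized studentized statistic attains these orders. For a positive $s$-smooth density supported on a compact interval, root-$n$ bounds for the ordinary mean with uniformly vanishing coverage error survive the deletion of $n^\beta$ extremes at each end if and only if $\beta<1-1/(2s+4)$. This extends the range $\beta<1/2$ of Luo, Ma, Ma and Zhou [1].

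**Keywords:** trimmed means; coverage error; minimax lower bounds; studentization; bootstrap

**2010 MR Subject Classification:** 62G15; 62E20; 60F05

## 1 Introduction

Deleting outlying observations before averaging is one of the oldest robust methods. A randomly trimmed mean averages the observations between two levels computed from the sample. Classical trimming uses two sample quantiles. Hampel's rule [3] uses the median plus or minus a multiple of the median absolute deviation (MAD). A third rule deletes only the $j_n=o(n)$ smallest and largest observations and aims at the ordinary mean.

Chen and Giné [2] proved a central limit theorem and its bootstrap version for general asymptotically linear levels. For classical trimming, Hall and Padmanabhan [4] and Gribkova and Helmers [5, 6] obtained Edgeworth expansions and second-order approximations for the studentized statistic. Luo, Ma, Ma and Zhou [1] gave a studentization free of the density, on the condition that the levels converge faster than $n^{-1/2}$. Their example is the third rule with $j_n=o(\sqrt n)$. They leave open whether the bootstrap improves on the normal approximation for trimmed means, as it does for the mean.

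These results concern particular procedures. We ask for the best accuracy of any one-sided confidence bound that lies within $O_p(n^{-1/2})$ of its target. Over the classes defined in Sections 2 and 5, whose densities are bounded below and have Hölder smoothness $s$, the exact order of the minimax coverage error is as follows.

| Trimming rule | Smoothness | Minimax coverage error |
|---|---|---|
| Median $\pm\,\lambda\cdot$MAD, $\lambda>1$ | $s>0$ | $n^{-s/2}(\log n)^{-(s+1)/2}$ |
| Two fixed quantiles | $s\ge0$ | $n^{-(s+1)/2}(\log n)^{-(s+2)/2}$ |
| $j_n=\lfloor n^\beta\rfloor$ extremes deleted, $\beta<1-\frac1{2s+4}$ | $s\ge0$, compact support | $\sqrt n\,(j_n/n)^{s+2}$ |

For larger $\beta$, and for Hampel's rule with $s=0$, the error cannot tend to zero uniformly. In particular, uniform error $o(n^{-1/2})$ is attainable for Hampel's rule exactly when $s\ge1$. When $s<1$, every root-$n$ procedure fails to reach even $O(n^{-1/2})$ at some fixed distribution in the class.

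Coverage error counts both undercoverage and overcoverage. We do not treat two-sided intervals, whose tail errors may cancel, and we do not compute the error of Efron's bootstrap itself. Our optimal procedures use sample splitting, randomization and the value of $s$. They serve to show that the lower bounds are sharp, and their constants are not meant for practice.

Uniform coverage errors for the ordinary mean were studied by Hall and Jing [7]. Calonico, Cattaneo and Farrell [8] optimized coverage error within a family of Wald intervals. Jirak and Wu [9] proved a lower bound over all denominators for a mean of dependent data. Our lower bounds are quantitative relatives of the impossibility theorem of Hirano and Porter [10] for nondifferentiable functionals.

We also borrow several methods. Moment-matching mixtures and the logarithmic gain in bias come from the estimation of nonsmooth functionals [11, 12], and the kernel in Lemma 4 is a deconvolution kernel [13]. Removing Edgeworth terms with estimated cumulants goes back to [14, 15]. Section 5 uses Richardson extrapolation. Sasaki and Ura [16] used smoothness to correct a large trimming bias in a different problem.

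Section 2 fixes the notation and recalls the known limit theorem. Section 3 proves the lower bounds for the first two rules, and Section 4 attains them. Section 5 treats the example of [1].

## 2 Definitions and Existing Results

Let $X,X_1,X_2,\dots$ be i.i.d. with law $P$ and continuous c.d.f. $F$. Write $P_n$ for the empirical measure, $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and $\phi,\Phi$ for the standard normal density and c.d.f. For levels $a=a(F)<b=b(F)$, the trimmed mean is
$$\theta=\theta(F)=E(X\mid a\le X\le b).$$
We consider two rules.

**(C)** $a=F^{-1}(q)$ and $b=F^{-1}(1-q)$, where $0<q<1/2$.

**(H)** $a=\mu-\lambda d$ and $b=\mu+\lambda d$, where $\mu$ is the median of $X$, $d$ is the median of $|X-\mu|$, and $\lambda>1$.

For $s\ge0$, the space $C^s$ consists of the functions with $\lfloor s\rfloor$ continuous derivatives, the last being Hölder of order $s-\lfloor s\rfloor$ if $s$ is not an integer. The norm $|f|_s$ is the maximum of the supremum norms of $f$ and these derivatives and of the Hölder constant. Let $\mathcal F$ be the class of continuous c.d.f.'s on $\mathbb R$ satisfying:

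**(F.1)** On $[0,1]$, $F$ has a density $f\in C^s$ with $f\ge1/L$ and $|f|_s\le L$.

**(F.2)** $1/L\le a<b\le1-1/L$.

Let $\mathcal F^\circ$ be the set of probability densities on $[0,1]$ that satisfy these inequalities strictly. It is open for $|\cdot|_s$ among functions with integral 1. We take $L$ large enough that $\mathcal F^\circ$ contains a polynomial, for instance a small constant plus a multiple of a high power of $x(1-x)$.

Fix $0<\alpha<1$. An upper confidence bound $U_n$ is any real measurable function of $X_1,\dots,X_n$ and of an independent randomization. Its coverage error is
$$e_n(F)=\max\big\{0,\ \Pr(\theta<U_n)-(1-\alpha),\ (1-\alpha)-\Pr(\theta\le U_n)\big\}.$$
This is at most $|\Pr(\theta\le U_n)-(1-\alpha)|$, with equality if $\Pr(U_n=\theta)=0$. A bound that ignores the data can have $e_n=0$, so we impose the following condition, with a constant $M\ge1$.

**(R)** $\Pr\{|U_n-\theta|\le M/\sqrt n\}\ge1/2$ for every law in the class.

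A sequence of bounds is *root-$n$* if it satisfies (R) with a fixed $M$ for all large $n$. Put $\nu=s+1$ for (H) and $\nu=s+2$ for (C), and define
$$r_n=\sqrt n\,(n\log n)^{-\nu/2}\quad\text{if }\nu>1,\qquad r_n=1\quad\text{if }\nu=1.\tag{2.1}$$
Positive constants $c,C$ may change from line to line. They, and all $O(\cdot)$ terms, are uniform over the class under discussion.

The following result is used only to identify the variance in Section 4.

**Theorem 1** (Chen and Giné [2]) Suppose that $F$ has a continuous density near $a$ and $b$, with $f(a)+f(b)\ne0$. Suppose that $a_n-a=P_nh_1+o_p(n^{-1/2})$ and $b_n-b=P_nh_2+o_p(n^{-1/2})$ for centered $h_1,h_2\in L^2(P)$. Then the average $\theta_n$ of the observations in $[a_n,b_n]$ satisfies $\sqrt n(\theta_n-\theta)\to N(0,\sigma^2)$ in distribution, where $\sigma^2=Pg^2$ and
$$g(x)=\frac{(x-\theta)I_{[a,b]}(x)+(\theta-a)f(a)h_1(x)+(b-\theta)f(b)h_2(x)}{P[a,b]}.\tag{2.2}$$

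The studentized theorems of [1] assume $h_1=h_2=0$, which excludes both (C) and (H).

## 3 Lower Bounds for Trimmed Means

Suppose two almost indistinguishable mixtures have their targets on opposite sides of a small interval. An accurate bound can then rarely fall in that interval. A root-$n$ bound cannot avoid all such intervals, and the first lemma makes this precise.

**Lemma 1** Let $U$ be a bound for a functional $\theta$, based on $n$ observations, that satisfies (R) and has coverage error at most $e$ on a class $\mathcal P$. Let $f_*\in\mathcal P$ be a positive density on $[0,1]$, and let $\psi_1,\psi_2$ satisfy $\int\psi_i=0$ and $|\psi_i|\le Bf_*$. Let $0<\Delta\le n^{-1/2}$ and $J=\{t:|t-\theta(f_*)|\le M/\sqrt n\}$. Assume that for every $t\in J$ there are finite mixtures $Q_t^+,Q_t^-$ of $n$-fold products of laws in $\mathcal P$ such that:

(i) $\theta\ge t+\Delta$ for every component of $Q_t^+$, and $\theta\le t-\Delta$ for every component of $Q_t^-$;

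(ii) $|Q_t^+(U\in S)-Q_t^-(U\in S)|\le\tau$ for every Borel set $S$;

(iii) the components of $Q_t^-$ have marginal densities $f_*+u\psi_1+v\psi_2$ with $|u|+|v|\le1/(2B)$, and the mixing average of $n(u^2+v^2)$ is at most $B$.

Then $2e+\tau\ge c\Delta\sqrt n$, where $c>0$ depends only on $B$ and $M$.

**Proof** By (i),
$$Q_t^-(U>t-\Delta)\le1-\alpha+e,\qquad Q_t^+(U\ge t+\Delta)\ge1-\alpha-e.$$
Together with (ii), this gives
$$Q_t^-(|U-t|<\Delta)\le2e+\tau.\tag{3.1}$$

Let $Q_*$ be the law of the sample under $f_*$, and put $S_i=n^{-1/2}\sum_{l\le n}(\psi_i/f_*)(X_l)$. By Chebyshev's inequality, the event $\Omega_0=\{|S_1|\le3B,\ |S_2|\le3B\}$ has $Q_*$-probability at least $3/4$. We have $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. Hence, on $\Omega_0$, the log likelihood ratio of a component in (iii) to $Q_*$ is at least
$$-3B\sqrt n(|u|+|v|)-2B^2n(u^2+v^2).$$
Jensen's inequality gives $dQ_t^-/dQ_*\ge c_1(B)>0$ on $\Omega_0$, for every $t\in J$.

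Cover $J$ by at most $3M/(\Delta\sqrt n)$ intervals $(t-\Delta,t+\Delta)$ with $t\in J$. By (R) and (3.1),
$$\frac14\le Q_*(\Omega_0\cap\{U\in J\})\le\frac{3M}{\Delta\sqrt n}\cdot\frac{2e+\tau}{c_1}.\qquad\square$$

We obtain the mixtures by placing a fine oscillation in the density and moving the upper trimming level across it.

**Lemma 2** Consider (C) or (H), with $s\ge0$. Let $f_0\in\mathcal F^\circ$ be a polynomial. Let $\mathcal B$ be the set of $C^\infty$ densities on $[0,1]$ in a $|\cdot|_s$-ball around $f_0$, small enough that $\mathcal B\subset\mathcal F^\circ$. For each $M$ there are $c>0$ and $n_0$ such that, for $n\ge n_0$, every $U_n$ satisfying (R) on $\mathcal B$ has $\sup_{\mathcal B}e_n\ge cr_n$.

**Proof** *Step 1: coordinates.* The subscript 0 refers to $f_0$. Let $J_0=(a_0,b_0)$ for (C) and $J_0=(\mu_0,\mu_0+d_0)$ for (H). Choose $\psi_1\in C^\infty$ with compact support in $J_0\cup(b_0,1)$, with integral $-1$ over $J_0$ and integral $1$ over $(b_0,1)$. Choose $\psi_2\in C^\infty$ with compact support in $J_0$, with $\int\psi_2=0$ and $\int x\psi_2=1$.

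For small $u,v$, the levels of the density $f_0+u\psi_1+v\psi_2$ are determined by
$$\text{(C):}\ \ a=a_0,\ \ F_0(b)=1-q+u;\qquad\text{(H):}\ \ \mu=\mu_0,\ \ F_0(\mu_0+d)-F_0(\mu_0-d)=\tfrac12+u.$$
Its trimmed mean is
$$\frac{\int_a^bxf_0+u\int_{J_0}x\psi_1+v}{\int_a^bf_0-u}.$$
Thus $(u,v)\mapsto(z,w)=(b-b_0,\theta-\theta_0)$ is real analytic near the origin, and its Jacobian is triangular with positive diagonal. The inverse $(u(z),v(z,w))$ extends holomorphically to a complex neighborhood of the origin, on which
$$|u|+|v|\le C(|z|+|w|).\tag{3.2}$$

*Step 2: the oscillation.* Fix $\chi\in C^\infty$ equal to 1 near $b_0$, with compact support in $(a_0,1)$ for (C) and in $(\mu_0+d_0,1)$ for (H). The latter choice is possible because $\lambda>1$. Let $\omega=-\cos$ for (C) and $\omega=\sin$ for (H). For $0<h\le1$ put
$$V(x)=\eta h^{s+2}\chi(x)\,\omega\big(\pi(x-b_0)/h\big),\qquad f_{z,w}=f_0+V''+u(z)\psi_1+v(z,w)\psi_2.$$
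Since $|V''|_s\le C\eta$, we can fix $\eta>0$ so that $f_{z,w}\in\mathcal B$ for all $h\le1$ and all small real $z,w$.

Let $z=jh$ be small, with $j$ an integer. Adding $V''$ to the density adds $V'$ to the c.d.f. Under (H), $V'$ vanishes on $[0,\mu+d]$. Under (C), it vanishes at $a$ and at $b=b_0+jh$. In both cases the levels are unchanged. With $t=\theta_0+w$, integration by parts gives
$$\theta(f_{z,w})-t=\frac{(b-t)V'(b)-V(b)}{\int_a^bf_{z,w}}.$$
The numerator is $(-1)^j\pi(b-t)\eta h^{s+1}$ for (H) and $(-1)^j\eta h^{s+2}$ for (C). Since $b_0>\theta_0$, there is $0<c_1\le1$ such that
$$c_1h^\nu\le(-1)^j\big(\theta(f_{jh,w})-\theta_0-w\big)\le Ch^\nu.\tag{3.3}$$

*Step 3: the mixtures.* Let $k$ be a positive multiple of 4 with $k\le2\nu\log n$. With a constant $0<\varepsilon\le1$ to be chosen, set
$$\rho=\sqrt{k/n},\qquad h=\varepsilon/\sqrt{nk},\qquad\Delta=c_1h^\nu,\qquad f_*=f_{0,0}.$$
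Take $t$ in the interval $J$ of Lemma 1 and put $w=t-\theta_0$. By (3.3), $|w|\le M'/\sqrt n$ with $M'=M+C$. We require $k\ge M'^2$, so that $|w|\le\rho$.

Put $z_j=(j-k/2)h\in[-\rho,\rho]$ for $0\le j\le k$. Give the $n$-fold product of $f_{z_j,w}$ the weight $2^{1-k}\binom kj$. Let $Q_t^+$ be the mixture over even $j$ and $Q_t^-$ the mixture over odd $j$. Condition (i) follows from (3.3). The mixing average of $nz_j^2$ is at most $nh^2k/2\le1$. By (3.2), condition (iii) therefore holds for large $n$, with $B$ independent of $k$ and $n$.

To check (ii), let $0\le\varphi\le1$ be a function of the sample, and define
$$\Psi(z)=\int\varphi(x_1,\dots,x_n)\prod_{l=1}^nf_{z,w}(x_l)\,dx.$$
For large $n$ this function is holomorphic on a neighborhood of the disc $|z|\le2\rho$. On that disc, the Cauchy–Schwarz inequality and (3.2) give
$$\Big(\int|f_{z,w}|\Big)^2\le\int\frac{|f_{z,w}|^2}{f_*}=1+\int\frac{|u\psi_1+v\psi_2|^2}{f_*}\le1+2C_1\rho^2.$$
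Here $C_1$ does not depend on $\varepsilon$, because $f_*\ge1/L$. Hence $|\Psi|\le\exp(C_1k)$ on the disc, and Cauchy's estimate gives $|\Psi^{(k)}|\le k!\rho^{-k}\exp(C_1k)$ on $[-\rho,\rho]$.

The quantity $Q_t^+\varphi-Q_t^-\varphi$ is $2^{1-k}$ times a $k$th difference of $\Psi$ with step $h$. Choosing $\varepsilon=\exp(-C_1-1)$, we get
$$|Q_t^+\varphi-Q_t^-\varphi|\le(hk/\rho)^k\exp(C_1k)=\exp(-k).$$
Lemma 1 now yields
$$2\sup_{\mathcal B}e_n\ge c\sqrt n\,(nk)^{-\nu/2}-\exp(-k),$$
with $c$ independent of $k$ and $n$. If $\nu>1$, take $k\ge\nu\log n$. If $\nu=1$, take $k$ to be a large constant. $\square$

Since Lemma 2 holds in arbitrarily small balls, it also gives a result at a fixed distribution.

**Theorem 2** Consider (C) or (H), with $s\ge0$.

(a) Every sequence of bounds that is root-$n$ on $\mathcal F$ satisfies $\sup_{\mathcal F}e_n\ge cr_n$ for some $c>0$ and all large $n$.

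(b) Let $\hat\theta_n$ be any estimator, and let $\hat\sigma_n>0$ be bounded in probability uniformly on $\mathcal F$. Then, for some $c>0$ and all large $n$,
$$\sup_{F\in\mathcal F}\sup_x\big|\Pr\{\sqrt n(\hat\theta_n-\theta)/\hat\sigma_n\le x\}-\Phi(x)\big|\ge cr_n.$$

(c) Assume only that $\sqrt n(U_n-\theta)$ is bounded in probability under each $F\in\mathcal F$. For every positive sequence $\rho_n=o(r_n)$ there is a fixed $F\in\mathcal F$ with $\limsup_ne_n(F)/\rho_n=\infty$.

**Proof** Part (a) is contained in Lemma 2. For (b), we need only consider those $n$ for which the supremum is at most $1/8$. For such $n$, the bound $U_n=\hat\theta_n$ satisfies (R) with a fixed $M$. Its coverage error at $\alpha=1/2$ is at most the supremum, so Lemma 2 applies.

For (c), let $\mathcal Y$ be the $|\cdot|_s$-closure of the polynomials with integral 1 on $[0,1]$. It is complete and contains all $C^\infty$ densities. Its nonempty open subset $\mathcal O=\mathcal Y\cap\mathcal F^\circ$ is a Baire space. If (c) fails, then $\mathcal O$ is the union, over positive integers $M$, of the sets
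$$\mathcal O_M=\Big\{f\in\mathcal O:\ e_n(f)\le M\rho_n\ \text{ and }\ \Pr\nolimits_f\{|U_n-\theta|\le M/\sqrt n\}\ge\tfrac12\ \text{ for all }n\ge M\Big\}.$$
For fixed $n$, the law of $U_n-\theta(f)$ is weakly continuous in $f$. By the portmanteau theorem, each $\mathcal O_M$ is closed in $\mathcal O$. One of these sets therefore contains a ball of $\mathcal Y$ centered at a polynomial. Lemma 2 gives $M\rho_n\ge cr_n$ for all large $n$, a contradiction. $\square$

For Hampel's rule with $s=0$, part (c) says that continuity of the density gives no rate of convergence for any such procedure.

## 4 Optimal Studentization of Trimmed Means

We first show that a linearizable estimator can be turned into a pivot whose distance from normality is governed by its bias alone. The device is to add a small noise whose law cancels the unwanted cumulants on average.

**Lemma 3** For each law in a class $\mathcal P$, let $g$ satisfy $Pg=0$ and $|g(X)|\le C$, and put $\sigma^2=Pg^2$. Let $0<\gamma\le1/4$, and let $\rho_n\ge n^{-K}$ for some $K\ge1$. Suppose that for large $n$ and $\lfloor n^{1-\gamma}\rfloor\le m\le n$ there are statistics $Y_m$ of $m$ observations, possibly depending on $n$, such that
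$$\|Y_m-\theta-P_mg\|_p\le C_pm^{-1/2-\gamma}\quad\text{for every }p<\infty,\tag{4.1}$$
$$\max_{\varepsilon n\le m\le n}\sqrt n\,|EY_m-\theta|=O(\rho_n)\quad\text{for every fixed }\varepsilon>0.\tag{4.2}$$
Then for each $0<\delta<1$ there are a randomized estimator $\hat\theta_n$ and a statistic $\hat\sigma_n>0$ such that, uniformly on $\mathcal P$,
$$\sup_x\big|\Pr\{\sqrt n(\hat\theta_n-\theta)/\hat\sigma_n\le x\}-\Phi(x)\big|=O(\rho_n),\qquad\hat\sigma_n^2=\frac{\sigma^2}{1-\delta}+\delta+o_p(1).\tag{4.3}$$
They use the data only through at most $n$ statistics $Y_m$, evaluated on fixed subsamples.

**Proof** *Step 1: a sum of small independent terms.* Fix an integer $R\ge8(K+1)/\gamma$. Cut the sample into blocks of length $m=\lfloor n^{1-\gamma}\rfloor$. Let $A$ be the average of $Y_m$ over the first $N=\lfloor(1-\delta)n/m\rfloor$ blocks. From the remaining blocks form $R^3$ disjoint groups, each of $N'=\lfloor\delta n/(R^3m)\rfloor$ blocks. Both $N$ and $N'$ have order $n^\gamma$. On the first group compute
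$$D=Y_{N'm}-(\text{the average of }Y_m\text{ over the blocks of the group}).$$
The linear terms in (4.1) cancel in $D$, so
$$\|\sqrt nD\|_p=O(\sqrt n\,m^{-1/2-\gamma})=O(n^{-\gamma/4}).$$
Also $E(A+D)=EY_{N'm}=\theta+O(\rho_n/\sqrt n)$.

Put $W=\sqrt n\,(A+D-E(A+D))$. It is a sum of $N+1$ independent centered variables. In every $L^p$, the $N$ block terms are $O(n^{-\gamma/2})$ and the last term is $O(n^{-\gamma/4})$. For $j\ge2$, the cumulants of $W$ are
$$\kappa_j=N\operatorname{cum}_j(\sqrt nY_m/N)+\operatorname{cum}_j(\sqrt nD).\tag{4.4}$$
Thus $\kappa_2=\sigma^2/(1-\delta)+o(1)$, and $\kappa_j=O(n^{-\gamma/2})$ for $3\le j\le R$.

*Step 2: unbiased estimators of the cumulants.* For $j\ge2$, Fisher's $k$-statistic of order $j$, computed from $j$ independent copies of a variable, is unbiased for its $j$th cumulant. It is a translation-invariant homogeneous polynomial of degree $j$.

Any $j$ unused groups supply $j$ copies of $D$ and $N'$ disjoint $j$-tuples of copies of $Y_m$. Estimate the first cumulant in (4.4) by an average of $N'$ such $k$-statistics, and the second by a single one. The resulting estimator $\hat\kappa_j$ is unbiased, and the Marcinkiewicz–Zygmund inequality gives
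$$\|\hat\kappa_j-\kappa_j\|_p=O\big(NN'^{-1/2}n^{-j\gamma/2}+n^{-j\gamma/4}\big)=O(n^{-\gamma/2}).$$
There are enough groups to form such estimators $\hat\kappa_{j,r}$, for $2\le j\le R$ and $0\le r\le R$, independent of each other and of $W$. Put $v=\hat\kappa_{2,0}$, which is nonnegative.

*Step 3: the correcting noise.* Define
$$\Lambda(t)=\frac{vt^2}2+\sum_{j=2}^R\frac{\kappa_j(it)^j}{j!},$$
and define $\Lambda_r$, for $1\le r\le R$, by replacing $\kappa_j$ with $\hat\kappa_{j,r}$. The coefficients of these polynomials are $O(n^{-\gamma/2})$ in every $L^p$. Let $\psi$ be the real function determined by
$$\int e^{itx}\psi(x)\,dx=e^{-\delta t^2/2}\Big(1+\sum_{r=1}^R\frac{(-1)^r}{r!}\Lambda_1(t)\cdots\Lambda_r(t)\Big).$$
Then $\int\psi=1$ and $\psi=(1+\Gamma)\phi_\delta$, where $\phi_\delta$ is the $N(0,\delta)$ density. Here $\Gamma$ is a polynomial of degree at most $R^2$ whose coefficients are $O(n^{-\gamma/2})$ in every $L^p$. The negative part of $1+\Gamma$ is at most $|\Gamma|^p$ for every $p\ge1$, so $E\int\psi^-=O(n^{-K})$.

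Given the data, draw $Z$ from the density $\psi^+/\int\psi^+$, whose $L^1$ distance from $\psi$ is $2\int\psi^-$. Set
$$\hat\theta_n=A+D+Z/\sqrt n,\qquad\hat\sigma_n^2=v+\delta.$$
The second assertion of (4.3) follows from Steps 1 and 2.

*Step 4: normality.* Given $v$, the variables $W,\Lambda_1,\dots,\Lambda_R$ are independent, and $E(\Lambda_r\mid v)=\Lambda$. Up to an error of expected total variation $O(n^{-K})$, the conditional law of $W+Z$ given $v$ is therefore the signed measure with Fourier transform
$$\varphi_v(t)=e^{-\delta t^2/2}\,Ee^{itW}\sum_{r=0}^R\frac{(-\Lambda(t))^r}{r!}.$$
By Markov's inequality we may assume $|v-\kappa_2|\le n^{-\gamma/4}$, at a cost $O(n^{-K})$ in probability.

Let $|t|\le\log n$ and let $n$ be large. Then $|\Lambda(t)|\le\min(1,t^2)n^{-\gamma/8}$. The characteristic function of each summand $\xi$ of $W$ is within $1/2$ of 1 on this range. The derivative of order $R+1$ of its logarithm is thus at most $CE|\xi|^{R+1}$ in modulus. Taylor's formula gives
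$$\log Ee^{itW}=-vt^2/2+\Lambda(t)+O\big(|t|^{R+1}n^{\gamma-(R+1)\gamma/4}\big).$$
By the choice of $R$,
$$\varphi_v(t)=e^{-(v+\delta)t^2/2}\big(1+O(t^2n^{-K})\big),\qquad|t|\le\log n.$$
For $|t|>\log n$ we have $|\varphi_v(t)|\le C|t|^{R^2}e^{-\delta t^2/2}$. By Fourier inversion, the distribution functions of the signed measure and of $N(0,v+\delta)$ differ by at most
$$\frac1{2\pi}\int\frac{|\varphi_v(t)-e^{-(v+\delta)t^2/2}|}{|t|}\,dt=O(n^{-K}).$$
Finally, $\sqrt n(\hat\theta_n-\theta)$ differs from $W+Z$ by a nonrandom $O(\rho_n)$, and $\hat\sigma_n\ge\sqrt\delta$. Averaging over $v$ proves (4.3). $\square$

To reduce the bias to order $(n\log n)^{-\nu/2}$, we combine trimmed means with neighboring ranks. The signed weights below locate a quantile more finely than a single order statistic does.

**Lemma 4** Let $0<q<1$, $\nu\ge1$ and $\eta>0$, and let $B_i$ be the Beta$(i,m+1-i)$ density. For all large $m$ there are real weights $w_1,\dots,w_m$ such that, with $K_m=\sum_iw_iB_i$:

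(a) $\sum_i|w_i|\le m^\eta$, and $w_i=0$ if $|i/m-q|>m^{-1/2+\eta}$;

(b) $\int K_m=1$, and $\int(u-q)^lK_m(u)\,du=0$ for all integers $1\le l\le\nu$;

(c) $\int|K_m|\le C$ and $\int|u-q|^\nu|K_m(u)|\,du\le C(m\log m)^{-\nu/2}$.

**Proof** We may assume $\eta\le1/(10\nu+30)$. Put $\tau=\sqrt{q(1-q)/m}$ and use the variable $x=(u-q)/\tau$. Let $i(y)$ be an integer nearest to $m(q+\tau y)$, and put $p_y(x)=\tau B_{i(y)}(q+\tau x)$. Write $\|k\|_*=\int(1+|x|)^\nu|k(x)|\,dx$.

For $|y|\le m^\eta$ and $|x|\le2m^\eta$, Stirling's formula gives
$$p_y(x)=\phi(x-y)\big(1+O(m^{-1/2+3\eta})\big).$$
By Hoeffding's inequality, $p_y$ gives mass $O(\exp(-cm^{2\eta}))$ to $|x|>2m^\eta$, and it vanishes for $|x|>1/\tau$. Hence
$$\|p_y-\phi(\cdot-y)\|_*=O(m^{-1/2+(3+\nu)\eta})=O(m^{-1/3}),\qquad|y|\le m^\eta.\tag{4.5}$$

Let $k$ be a real even Schwartz function whose Fourier transform $\hat k$ is supported in $[-1,1]$ and equals 1 near 0. Put $\rho=\sqrt{\eta\log m}$ and $k_\rho(x)=\rho k(\rho x)$. Then $\int k_\rho=1$, all moments of $k_\rho$ of positive integer order vanish, and
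$$\int|k_\rho|\le C,\qquad\int|x|^\nu|k_\rho|\le C\rho^{-\nu}.\tag{4.6}$$
Let $\omega$ have Fourier transform $\hat k(t/\rho)e^{t^2/2}$, so that $\omega*\phi=k_\rho$. Integration by parts gives, for every integer $l\ge0$,
$$|\omega(y)|\le C_l\rho^{l+1}m^{\eta/2}(1+|y|)^{-l}.\tag{4.7}$$

As preliminary weights, take the integrals of $\omega$ over the sets $\{y:|y|\le m^\eta,\ i(y)=i\}$. Their absolute values sum to $o(m^\eta)$. In the variable $x$ they produce the kernel $\int_{|y|\le m^\eta}\omega(y)p_y\,dy$. By (4.5) and (4.7), this kernel is within $O(m^{-1/4})$ of $k_\rho$ in $\|\cdot\|_*$. Its moments of orders $0,\dots,\lfloor\nu\rfloor$ are therefore correct up to $O(m^{-1/4})$.

The matrix $(\int x^lp_j)_{0\le l,j\le\lfloor\nu\rfloor}$ converges to $(\int x^l\phi(x-j)\,dx)$. The limit is invertible, because its row $l$ is a monic polynomial of degree $l$ in $j$. Changing the weights at $i(0),\dots,i(\lfloor\nu\rfloor)$ by $O(m^{-1/4})$ thus makes (b) exact. Property (a) holds, and (c) follows from (4.6) on returning to the variable $u$. $\square$

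**Lemma 5** Consider (C) with $s\ge0$ or (H) with $s>0$. There are $0<\gamma\le1/4$ and statistics $Y_m$, defined for all large $m$, that satisfy (4.1) on $\mathcal F$ with $g$ as in (2.2), and
$$|EY_m-\theta|\le C(m\log m)^{-\nu/2}.\tag{4.8}$$

**Proof** *Step 1: construction.* Set
$$\begin{aligned}\text{(C):}\quad&(q_1,q_2)=(q,1-q),&&D(x,y)=x,&&J(y,z)=[y,z];\\ \text{(H):}\quad&(q_1,q_2)=(\tfrac12,\tfrac12),&&D(x,y)=|x-y|,&&J(y,z)=[y-\lambda z,y+\lambda z].\end{aligned}$$
Let $\xi(u)=F^{-1}(u)$, let $\zeta(u,v)$ be the $v$-quantile of $D(X,\xi(u))$, and put
$$G(u,v)=E\big(X\mid X\in J(\xi(u),\zeta(u,v))\big).$$
Then $G(q_1,q_2)=\theta$. By (F.1) and (F.2), there is a square $\mathcal N$ centered at $(q_1,q_2)$, independent of $F$, on which these quantiles are unique and Lipschitz. On $\mathcal N$, the intervals $J(\xi,\zeta)$ lie in $[0,1]$ and have probability at least $c$.

The function $G$ is bounded in $C^\nu(\mathcal N)$, uniformly on $\mathcal F$. For (H), this follows from the implicit function theorem, since $F$ and $\int_0^xyf(y)\,dy$ are bounded in $C^{s+1}$ and $f\ge1/L$. For (C), we have $G(u,v)=(v-u)^{-1}\int_u^vF^{-1}$, which gains one more derivative.

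Take three independent samples of size $m$, with empirical measures $P_m^1,P_m^2,P_m^3$. Let $\xi_i$ be the $i$th order statistic of the first sample. Let $\zeta_{ij}$ be the $j$th smallest value of $D(\cdot,\xi_i)$ on the second. Let $T_{ij}$ be the average of the points of the third sample in $J(\xi_i,\zeta_{ij})\cap[0,1]$, or 0 if there are none.

Put $\nu'=\min(\nu,3/2)>1$, $\eta=(\nu'-1)/14$ and $\gamma=(\nu'-1)/4$. Let $(w_i,K_m)$ and $(w_j',K_m')$ be given by Lemma 4 for $q_1$ and $q_2$. Define
$$Y=\sum_{i,j}w_iw_j'T_{ij}.$$
Below we consider only indices with nonzero weights.

*Step 2: bias.* Put $u_i=F(\xi_i)$ and $v_{ij}=P\{x:D(x,\xi_i)\le\zeta_{ij}\}$. Conditioning on the first sample shows that $(u_i,v_{ij})$ has density $B_i(u)B_j(v)$. This pair lies in $\mathcal N$ except with probability $O(e^{-cm})$. When it does, the conditional mean of $T_{ij}$ given the first two samples is $G(u_i,v_{ij})+O(e^{-cm})$.

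Outside $\mathcal N$, redefine $G$ as its Taylor polynomial of degree $\lfloor\nu\rfloor$ at $(q_1,q_2)$. Then
$$EY=\iint G(u,v)K_m(u)K_m'(v)\,du\,dv+O(m^{2\eta}e^{-cm}).$$
By Lemma 4(b), the Taylor polynomial contributes exactly $\theta$. The remainder is at most $C(|u-q_1|^\nu+|v-q_2|^\nu)$ in absolute value, so Lemma 4(c) gives (4.8) for $Y$.

*Step 3: linearization.* Let $\varepsilon_m=m^{-1/2+\eta}$. Apply Bernstein's inequality to the intervals with endpoints at the quantiles of orders $0,1/m,\dots,1$, and use monotonicity. Outside an event whose probability decays faster than every power of $m$, we get
$$|(P_m^l-P)(S)|\le C\varepsilon_m\sqrt{\max(P(S),\varepsilon_m)}\tag{4.9}$$
for all intervals $S$ and $l=1,2,3$. For $S\subset[0,1]$ the same bound holds for the function $xI_S(x)=\int_0^1I_{S\cap(y,\infty)}(x)\,dy$.

Assume (4.9). Then $u_i-q_1$ and $v_{ij}-q_2$ are $O(\varepsilon_m)$. The sets $(-\infty,\xi_i]$, $\{D(\cdot,\xi_i)\le\zeta_{ij}\}$ and $J(\xi_i,\zeta_{ij})$ therefore differ from
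$$S_1=(-\infty,\xi(q_1)],\qquad S_2=\{D(\cdot,\xi(q_1))\le\zeta(q_1,q_2)\},\qquad[a,b],$$
respectively, by at most two intervals of probability $O(\varepsilon_m)$. Put
$$\ell_1=q_1-I_{S_1},\qquad\ell_2=q_2-I_{S_2},\qquad\ell_3(x)=(x-\theta)I_{[a,b]}(x)/P[a,b].$$
Writing $J=J(\xi_i,\zeta_{ij})$, we obtain from (4.9)
$$u_i=\frac im+P_m^1\ell_1+O(\varepsilon_m^{3/2}),\qquad v_{ij}=\frac jm+P_m^2\ell_2+O(\varepsilon_m^{3/2}),$$
$$T_{ij}-G(u_i,v_{ij})=\frac{(P_m^3-P)\big[(x-G(u_i,v_{ij}))I_J\big]}{P_m^3(J)}=P_m^3\ell_3+O(\varepsilon_m^{3/2}).$$
With $G_u,G_v$ the partial derivatives at $(q_1,q_2)$, it follows that
$$T_{ij}=\theta+G_u\Big(\frac im-q_1+P_m^1\ell_1\Big)+G_v\Big(\frac jm-q_2+P_m^2\ell_2\Big)+P_m^3\ell_3+O(\varepsilon_m^{\nu'}).$$
Lemma 4(b) gives $\sum w_i=1$ and $\sum w_ii/(m+1)=q_1$, and likewise for $w_j'$. Also $m^{2\eta}\varepsilon_m^{\nu'}\le m^{-1/2-\gamma}$. Therefore
$$Y=\theta+G_uP_m^1\ell_1+G_vP_m^2\ell_2+P_m^3\ell_3+O(m^{-1/2-\gamma}).$$
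Since $|Y|\le m^{2\eta}$ always, the remainder has the same order in every $L^p$.

Define $Y_{3m}$ as the average of $Y$ over the three cyclic permutations of the samples. Its mean is $EY$, and its linear term is $P_{3m}(G_u\ell_1+G_v\ell_2+\ell_3)$. For other sample sizes, omit one or two observations, which changes the linear term by $O(1/m)$.

It remains to identify this term. Let $a_u,a_v,b_u,b_v$ be the partial derivatives of the endpoints of $J(\xi,\zeta)$ at $(q_1,q_2)$. The expansions of $u_i$ and $v_{ij}$ also hold when the first two samples coincide, so $h_1=a_u\ell_1+a_v\ell_2$ and $h_2=b_u\ell_1+b_v\ell_2$. The derivatives of $\theta$ in $a$ and $b$ are $(\theta-a)f(a)/P[a,b]$ and $(b-\theta)f(b)/P[a,b]$. The chain rule gives $G_u\ell_1+G_v\ell_2+\ell_3=g$. $\square$

Together, these lemmas show that Theorem 2 is sharp, including its logarithmic factor.

**Theorem 3** Consider (C) with $s\ge0$ or (H) with $s>0$. For each $0<\delta<1$ there are a randomized estimator $\hat\theta_n$ and a statistic $\hat\sigma_n>0$, whose construction depends only on the rule, $s$ and $\delta$, such that
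$$\sup_{F\in\mathcal F}\sup_x\big|\Pr\{\sqrt n(\hat\theta_n-\theta)/\hat\sigma_n\le x\}-\Phi(x)\big|=O(r_n).$$
Moreover, $\hat\sigma_n^2\to\sigma^2/(1-\delta)+\delta$ in probability uniformly on $\mathcal F$, with $\sigma^2$ as in Theorem 1. For every $\alpha$, the bounds
$$U_n=\hat\theta_n+\Phi^{-1}(1-\alpha)\hat\sigma_n/\sqrt n$$
are root-$n$ and satisfy $\sup_{\mathcal F}e_n=O(r_n)$.

**Proof** Lemma 5 supplies (4.1) and (4.2) with $\rho_n=r_n$, so Lemma 3 gives the first two assertions. They bound the coverage error of $U_n$. Since $\sigma^2$ is bounded on $\mathcal F$, they also imply (R). $\square$

Thus the optimal order is reached without estimating the density, and with asymptotic variance arbitrarily close to that of the randomly trimmed mean itself.

## 5 An Example

We return to the example in [1, Section 5]. Let $s\ge0$ and $L\ge2$. Let $\mathcal G$ be the class of laws whose support is an unknown closed interval in $[-L,L]$, on which the density satisfies $f\ge1/L$ and $|f|_s\le L$. The target is $\theta=EX$.

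Let $j_n=\lfloor n^\beta\rfloor$ with $0<\beta<1$. Call a statistic *trimmed* if it depends only on $X_{(j_n+1)},\dots,X_{(n-j_n)}$ and an independent randomization. The limit theorem in [1] covers $\beta<1/2$. Put
$$\beta_s=1-\frac1{2s+4},\qquad r_n^*=\min\big\{1,\ \sqrt n\,(j_n/n)^{s+2}\big\}.$$

**Theorem 4** (a) Every sequence of trimmed bounds that is root-$n$ on $\mathcal G$ satisfies $\sup_{\mathcal G}e_n\ge cr_n^*$ for some $c>0$ and all large $n$.

(b) If $\beta<\beta_s$, then for each $0<\delta<1$ there are trimmed statistics $\hat\theta_n,\hat\sigma_n$ that satisfy (4.3) on $\mathcal G$ with $\rho_n=r_n^*$ and $\sigma^2=\operatorname{Var}X$.

In particular, trimmed root-$n$ bounds with $\sup_{\mathcal G}e_n\to0$ exist if and only if $\beta<\beta_s$.

**Proof** (a) Choose $\psi\in C^\infty$ with compact support in $(0,1)$, with $\int\psi=0$ and $\int x\psi=1$. Put $h=j_n/(4n)$ and $\Delta=\min(n^{-1/2},\eta h^{s+2})$. For $|t-1/2|\le M/\sqrt n$, define on $[0,1]$
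$$f_t^-(x)=1+(t-\tfrac12-\Delta)\psi(x),\qquad f_t^+(x)=f_t^-(x)+2\Delta h^{-2}\psi(x/h).$$
For a small fixed $\eta>0$ and large $n$, both densities belong to $\mathcal G$. Their means are $t-\Delta$ and $t+\Delta$.

The two densities agree on $(h,1]$, and they give $[0,h]$ the same mass, at most $2h$. Couple the two samples so that their observations above $h$ coincide. The retained order statistics then agree unless more than $j_n$ observations fall in $[0,h]$. By Chernoff's bound this has probability at most $\exp(-j_n/6)$. Lemma 1, with $f_*=1$, $\psi_1=\psi$, $\psi_2=0$ and $\tau=\exp(-j_n/6)$, proves (a).

(b) Put $\varepsilon=j_n/n$, fix an integer $R>s+2$, and let
$$\gamma=\min\big\{\tfrac14,\ \tfrac\beta2,\ 1-\beta,\ (1-\beta)(s+2)-\tfrac12\big\}>0.$$
For a sample of size $m$ with $\lfloor n^{1-\gamma}\rfloor\le m\le n$, put $k=\lceil2m\varepsilon\rceil$. For large $n$ we have $k\ge n^{\beta/2}$ and $k/m\le3\varepsilon$. Let $T_l$ be the average that remains after deleting the $lk$ smallest and the $lk$ largest observations. Extrapolate to zero trimming by setting
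$$Y_m=\sum_{l=1}^R(-1)^{l-1}\binom RlT_l.\tag{5.1}$$

We first bound the bias. Let $G(u,v)=(1-u-v)^{-1}\int_u^{1-v}F^{-1}$. This function is bounded, its norm in $C^{s+2}([0,1/4]^2)$ is bounded, and $G(0,0)=\theta$. In the sample of size $m$, put $u_l=F(X_{(lk)})$ and $v_l=1-F(X_{(m+1-lk)})$. Conditioning on these two order statistics gives $ET_l=EG(u_l,v_l)$. With $(x)_i=x(x+1)\cdots(x+i-1)$, the Dirichlet moment formula reads
$$E\,u_l^iv_l^j=\frac{(lk)_i(lk)_j}{(m+1)_{i+j}}.$$
For $1\le i+j<R$, this is a polynomial in $l$ of degree less than $R$ that vanishes at $l=0$. The combination (5.1) annihilates it. Taylor's formula for $G$ at the origin therefore gives
$$|EY_m-\theta|\le C\max_{l\le R}E(u_l+v_l)^{s+2}=O(\varepsilon^{s+2}),$$
which is (4.2) with $\rho_n=r_n^*$.

Next let $\bar X$ be the mean of all $m$ observations. Then
$$T_l-\bar X=\frac1{m-2lk}\sum_{i\text{ deleted}}(\bar X-X_{(i)}).$$
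Since $F^{-1}$ is Lipschitz, each $X_{(i)}$ differs from its expectation by $O(m^{-1/2})$ in every $L^p$. The same is true of $\bar X$. The coefficients in (5.1) sum to 1, so
$$\|Y_m-\bar X\|_p=O(\varepsilon m^{-1/2}+\varepsilon^{s+2})=O(m^{-1/2-\gamma}).$$
This is (4.1) with $g(x)=x-\theta$. Lemma 3 now gives statistics that satisfy (4.3).

It remains to make them trimmed. Replace the $j_n$ smallest observations by $X_{(j_n+1)}$ and the $j_n$ largest by $X_{(n-j_n)}$. Put the resulting $n$ values in uniformly random order, and apply the same construction. Without the replacement, the randomly ordered values would be an i.i.d. sample.

The replacement does not change $Y_m$ if its subsample contains at most $k$ replaced values from each end. Each of these two counts is hypergeometric with mean at most $k/2$. Chernoff's bound remains valid for sampling without replacement [17], so each count exceeds $k$ with probability at most $\exp(-k/6)$. At most $n$ subsamples are used. The replacement thus changes $(\hat\theta_n,\hat\sigma_n)$ with probability at most $2n\exp(-n^{\beta/2}/6)=o(r_n^*)$, which proves (b).

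The last assertion follows because $r_n^*\to0$ exactly when $\beta<\beta_s$. $\square$

For a continuous positive density, the admissible exponent thus rises from the $1/2$ of [1] to $3/4$. For a continuously differentiable one it rises to $5/6$. Over the corresponding classes, no procedure can improve either threshold.
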